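# The Failure Probability of Diagonal and Low-Rank Decomposition and of Fitting Ellipsoids to Random Points

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimum trace factor analysis (MTFA) is a semidefinite program that splits an $n\times n$ matrix into diagonal and low-rank parts. When the low-rank part has a uniformly random column space of codimension $k$, recovery is equivalent to passing a centered ellipsoid through $n$ Gaussian points in $\mathbb R^k$. Saunderson, Parrilo and Willsky bounded the failure probability by a stretched exponential for $n$ up to nearly $k^{6/5}$. Recent work shows that it tends to zero up to the threshold $k^2/4$.**

**We determine how small this probability is. For $k^{1+\epsilon}\le n\le(1/4-\epsilon)k^2$ it equals $(e^2n/(\Phi k^3))^{k/4}e^{o(k)}$, where $\Phi$ is an explicit function of $n/k^2$. In particular, it is $k^{-k/4}e^{O(k)}$ at every positive density below the threshold. The rate is attained by the event that a single point is unusually short.**

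## I. Introduction

Guarantees for convex recovery methods on random instances specify a range of dimensions and a bound on the chance of failure. For diagonal and low-rank decomposition the correct range was recently established. This paper finds the chance of failure within that range.

### A. Minimum trace factor analysis

In factor analysis a covariance matrix $X$ is modeled as a diagonal noise covariance plus a low-rank signal covariance. MTFA estimates the two terms by solving

$$\min_{D,L}\ \operatorname{tr}(L)\quad\text{s.t.}\quad X=D+L,\ \ L\succeq0,\ \ D\text{ diagonal}.$$

Following [1], [2], a subspace $\mathcal U\subset\mathbb R^n$ is *recoverable* if $(D,L)$ is the unique optimum on input $D+L$, for every diagonal $D$ and every $L\succeq0$ with column space $\mathcal U$.

*Problem 1:* What fraction, in Haar measure, of the codimension $k$ subspaces of $\mathbb R^n$ are not recoverable?

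### B. Geometric interpretation

An *ellipsoid through* $v_1,\dots,v_n\in\mathbb R^k$, or a *fit*, is a matrix $Y\succeq0$ with $v_i^TYv_i=1$ for all $i$. Problem 1 has the same answer as the following.

*Problem 2:* What is the probability $p(n,k)$ that $n$ independent standard Gaussian vectors in $\mathbb R^k$ have no fit?

### C. Earlier work

Saunderson, Parrilo and Willsky [1] showed that, for $0<a<1/6$,

$$p(n,k)\le\bar c\,n\,e^{-\tilde ck^{3a}}\quad\text{when } n\le Ck^{\frac65(1-a)}.$$

They conjectured that a stretched exponential bound persists up to $n\sim k^2/4$. The range in which $p(n,k)\to0$ was extended to $k^{3/2-\epsilon}$ in [3], to $k^2/\mathrm{polylog}(k)$ in [4], [5], and to $ck^2$ in [6], [7], [8]. The constant $1/4$ was derived nonrigorously in [9] and proved for approximate fitting in [10].

In 2026 the exact threshold was established independently by Misiakiewicz and Wen [11], by de la Cerda, Potechin, Tulsiani and Xu [12], and by Koehler and Sohn [13]. Below the threshold, their main theorems give $p(n,k)=o(1)$. On the question of the rate, Bandeira, Maillard, Mendelson and Paquette [8] proved polynomial decay for $n\le ck^2$. They suggested that a bound $2e^{-Ck}$ should hold there.

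### D. Our results

Let $\sigma$ have the semicircle density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$, and put $M_j(t)=\mathbb E(\sigma-t)_+^j$. The function $\mathbb E[\sigma(\sigma-t)_+]=M_2(t)+tM_1(t)$ decreases strictly from $1/2$ to $0$ on $[0,2]$. For $0<\alpha<1/4$ define $t\in(0,2)$ and $\Phi(\alpha)$ by

$$M_2(t)+tM_1(t)=2\alpha,\qquad \Phi(\alpha)=\frac{\alpha t}{M_1(t)}.\tag{1}$$

Setting $\Phi(0)=2$ makes $\Phi$ continuous and positive on $[0,1/4)$. Our main result has two equivalent forms.

**Theorem 1:** Fix $\epsilon\in(0,1/4)$. As $k\to\infty$, uniformly over $k^{1+\epsilon}\le n\le(1/4-\epsilon)k^2$, a uniformly random codimension $k$ subspace of $\mathbb R^n$ fails to be recoverable by MTFA with probability

$$\left((1+o(1))\,\frac{e^2}{\Phi(n/k^2)}\cdot\frac n{k^3}\right)^{k/4}.\tag{2}$$

**Theorem 2:** Under the same assumptions, $p(n,k)$ is given by (2).

The leading term of the exponent is valid for all smaller $n$ as well, apart from $n\le k$, where $p(n,k)=0$.

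**Corollary 1:** Uniformly over $k<n\le(1/4-\epsilon)k^2$,

$$\log p(n,k)=-(1+o(1))\,\frac k4\log\frac{k^3}n.$$

For example, at $n\approx k^{1.1}$ the bound of [1] is $\exp(-ck^{1/4})$, whereas $p(n,k)=\exp(-(0.475+o(1))k\log k)$. The decay is also faster than that suggested in [8], and this holds at every density below $1/4$. Our results concern $n/k^2$ bounded away from $1/4$. They do not address the critical window.

The formula has a simple explanation. A point of length $\tau^{-1/2}$ forces $Y$ to take the value $\tau$ on a unit vector. The other points can tolerate such a spike only up to a critical size $\tau_*\approx\sqrt{\Phi k/n}$, and (2) is the chance that one point demands more. The main work is to show that all other causes of failure together are no more likely, up to a factor $e^{o(k)}$.

Several ingredients come from earlier work. The Gaussian surrogate is that of [9], [10]. Splitting a dual vector into head and tail, and leaving a low-rank spike out of the Gaussian comparison, are ideas from [11]. Lemma 1 adapts the leave-one-out Lindeberg arguments of [13], [14], and Lemma 4 is a simple variant of the nuclear norm bound of [13]. The function $\Phi$ reparametrizes the threshold curve for non-Gaussian points in [9], [13]. The new step is a localization argument (Propositions 2 and 3). It shows that, outside an event of probability $e^{-ck\log^2k}$, failure requires $o(k/\log k)$ of the points to be nearly linearly dependent, with the sharp constant in "nearly". We do not use the threshold theorems of [11]–[13].

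### E. Outline

Section II reduces Theorem 1 to Theorem 2. Section III gives a deterministic condition for a fit to exist. Section IV compares rank-one and Gaussian measurements. Section V proves matching upper and lower bounds.

## II. Relating MTFA and Ellipsoid Fitting

We use the following result of [2], in the form given in [1, Proposition 1].

**Proposition 1:** Let the columns of $V\in\mathbb R^{n\times k}$ be a basis of $\mathcal U^\perp$. Then $\mathcal U$ is recoverable if and only if the rows of $V$ have a fit.

The column space of a Gaussian matrix is Haar distributed, so Theorems 1 and 2 are equivalent.

By compactness and continuity of $\Phi$, it suffices to treat a sequence with $n\ge k^{1+\epsilon}$ and $n/k^2\to\alpha\in[0,1/4)$. We fix such a sequence, write $\Phi=\Phi(\alpha)$, and put

$$\tau_*=\sqrt{\Phi k/n},\qquad\text{so that}\qquad ck^{-1/2}\le\tau_*\le Ck^{-\epsilon/2}.$$

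Our goal is then

$$p(n,k)=e^{o(k)}\left(\frac e{k\tau_*}\right)^{k/2}.\tag{3}$$

We also fix $\delta\in(0,1/10)$ and $\gamma=\epsilon/100$. Positive constants $c,C$ may depend on $\alpha,\epsilon,\delta$, and $k$ is always sufficiently large. We write $O_P(a)$ for a random quantity whose ratio to $a$ is bounded in probability. The space $\mathcal S^d$ of symmetric matrices carries the trace inner product. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\rm sp}$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## III. Constructing Ellipsoids

### A. A deterministic condition

If we have some freedom on every small set of points, we need only approximate control of the others.

**Proposition 2:** Let $1\le m\le n$. Suppose that for every set $T$ of $m$ indices, every $\omega\in\{\pm1\}^T$ and every $y\in[-1,1]^{T^c}$ there is $Y\succeq0$ with

$$v_i^TYv_i=1+\delta\omega_i\ \ (i\in T),\qquad\sum_{i\notin T}y_i(v_i^TYv_i-1)>-\delta m.\tag{4}$$

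Then $v_1,\dots,v_n$ have a fit.

*Proof:* Otherwise the convex set $\{(v_i^TYv_i-1)_i:Y\succeq0\}$ omits the origin. So there is $y\neq0$ with $\sum_iy_i(v_i^TYv_i-1)\le0$ for all $Y\succeq0$. Let $T$ index the $m$ largest $|y_i|$, and scale $y$ so that $\sum_{i\in T}|y_i|=m$. Then $|y_i|\le1$ off $T$. Taking $\omega$ to be the signs of $y$ on $T$, the matrix in (4) makes the sum positive, a contradiction. ∎

### B. Prescribing the values at a few points

Let $V_T$ be the matrix with rows $v_i^T$, $i\in T$. For $m\le k$ it almost surely has full row rank. Using its pseudoinverse, define

$$Y_{T,\omega}=V_T^\dagger\operatorname{diag}(1+\delta\omega)\,(V_T^\dagger)^T\succeq0.$$

This matrix satisfies the equalities in (4) and vanishes on $E=\ker V_T$. Adding a positive semidefinite matrix supported on $E$ preserves the equalities, and we use such a term to handle the other points.

If $\lambda_1\le\dots\le\lambda_m$ are the eigenvalues of $V_TV_T^T$, then

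$$\|Y_{T,\omega}\|_F^2\le(1+\delta)^2\sum_j\lambda_j^{-2},\qquad\operatorname{tr}Y_{T,\omega}\le2\sum_j\lambda_j^{-1}.\tag{5}$$

*Definition 1:* The set $T$ is *regular* if $\|Y_{T,\omega}\|_F\le(1-\delta)\tau_*$ and $\operatorname{tr}Y_{T,\omega}\le1/\log k$ for every $\omega$.

## IV. Comparison with Gaussian Measurements

Let $d\le N\le d^2$. Take independent standard Gaussian elements $z_1,\dots,z_N$ of $\mathbb R^d$ and $G,G_1,\dots,G_N$ of $\mathcal S^d$. Define

$$A_i=(z_iz_i^T-I)/d,\qquad\tilde A_i=\sqrt2\,G_i/d,\qquad W=\sqrt{2/d}\;G.$$

Both $A_i$ and $\tilde A_i$ are centered, with covariance $2/d^2$ times the identity. Put $\mathcal A(S)=(\langle A_i,S\rangle)_i$, and define $\tilde{\mathcal A}$ likewise.

### A. Standard facts

Facts (F1)–(F4) can be found in [15], [16], [17].

**(F1)** $\mathbb P(\chi^2_k\le x)\le(ex/k)^{k/2}$ for all $x>0$. If $x=o(k)$, integrating the density gives $\mathbb P(x/2\le\chi_k^2\le x)=e^{o(k)}(ex/k)^{k/2}$.

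**(F2)** The $L^1$ and $L^4$ norms of $z_1^TSz_1-\operatorname{tr}S$ lie between $c\|S\|_F$ and $C\|S\|_F$. Also $\mathbb E\|\sum_i(z_iz_i^T-I)\|_{\rm sp}\le C\sqrt{Nd}$.

**(F3)** A standard Gaussian vector $g$ satisfies $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|_2^2$. If a set has Gaussian measure at least $1/2$, then $g$ is within distance $R$ of it with probability at least $1-e^{-R^2/2}$.

**(F4)** For Lipschitz $f$, the variable $d^{-1}\operatorname{tr}f(W)$ has mean tending to $\mathbb Ef(\sigma)$ and variance $O(d^{-2})$. Moreover $\|W\|_{\rm sp}\to2$ in probability.

**(F5)** With probability $1-o(1)$, $\|\mathcal A\|_{F\to2}\le\log d$. Indeed, independent positive semidefinite $D\times D$ matrices $X_i$ satisfy [18]

$$\mathbb E\Big\|\sum X_i\Big\|_{\rm sp}\le2\Big\|\sum\mathbb EX_i\Big\|_{\rm sp}+C\log(2D)\,\mathbb E\max_i\|X_i\|_{\rm sp}.$$

Taking $X_i=A_i\otimes A_i$ gives $\mathbb E\|\mathcal A\|_{F\to2}^2\le C\log d$.

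**(F6)** (Gordon's inequality [19]; see also [20].) Let $\Gamma$ be a standard Gaussian matrix and $g,h$ independent standard Gaussian vectors. Let $u_a$, $w_b$ and $\psi(a,b)$ depend continuously on parameters $a,b$ in compact sets. For every real $x$,

$$\mathbb P\Big(\min_a\max_b\,[\langle w_b,\Gamma u_a\rangle+\psi]<x\Big)\le2\,\mathbb P\Big(\min_a\max_b\,[\|u_a\|_2\langle g,w_b\rangle+\|w_b\|_2\langle h,u_a\rangle+\psi]\le x\Big).$$

We call the min-max on the right the *auxiliary value*.

### B. A penalized least squares problem

Fix a closed interval $J$ and $\kappa>0$. There is a smooth convex $\varphi\ge0$ with bounded third derivative such that

$$\varphi=0\text{ on }J,\qquad\operatorname{dist}(x,J)\le\kappa+\sqrt{\varphi(x)}.\tag{6}$$

To obtain it, convolve the squared distance to the $\kappa/2$-neighborhood of $J$ with a smooth even density supported on $[-\kappa/2,\kappa/2]$.

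Let $\xi_1,\dots,\xi_N$ be i.i.d., independent of the measurements, with $L^4$ norm $O(\sqrt{d/N})$. Let $\mathcal L\subset\mathcal S^d\times\mathbb R$ be an affine subspace containing a point $(S^\circ,0)$ with $\operatorname{tr}\varphi(S^\circ)=0$ and $\|S^\circ\|_F^2=O(d)$. Put $\eta=(d/N)^{1/8}$ and

$$F=\min_{(S,b)\in\mathcal L}\ \frac12\Big\|\mathcal A(S)+\frac b{\sqrt N}\mathbf 1+\xi\Big\|_2^2+\operatorname{tr}\varphi(S)+\frac\eta2\big(\|S\|_F^2+b^2\big).\tag{7}$$

Define $\tilde F$ in the same way using $\tilde{\mathcal A}$.

**Lemma 1 (Comparison):** $\mathbb EF^2\le Cd^2$, $\mathbb E\tilde F^2\le Cd^2$, and $|\mathbb EF-\mathbb E\tilde F|\le C\eta d$.

*Proof:* We replace $A_i$ by $\tilde A_i$ one index at a time. In every intermediate problem, the objective at $(S^\circ,0)$ has $L^2$ norm $O(d)$, by (F2) and $N\le d^2$. This proves the first two bounds.

Let $\Psi$ be the objective with the $i$th squared residual removed, and $w_0$ its minimizer on $\mathcal L$. The function $\Psi$ is $\eta$-strongly convex. Comparison with $(S^\circ,0)$ gives $\mathbb E\|w_0\|_2^4\le Cd^2/\eta^2$.

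The third derivative of $\Psi$ is bounded. Indeed, in an eigenbasis of $S$, the third derivative of $\operatorname{tr}\varphi(S)$ along $\Delta$ is $2\sum_{a,b,c}\varphi'[s_a,s_b,s_c]\Delta_{ab}\Delta_{bc}\Delta_{ca}$, where the brackets denote a divided difference at the eigenvalues. Its absolute value is at most $\sup|\varphi'''|\,\|\Delta\|_F^3$.

Let $x$ be $(A_i,N^{-1/2})$ or $(\tilde A_i,N^{-1/2})$, and put $r=\langle x,w_0\rangle+\xi_i$. Restoring the $i$th residual increases the minimum by

$$\min_\Delta\ \Psi(w_0+\Delta)-\Psi(w_0)+\tfrac12(r+\langle x,\Delta\rangle)^2,$$

where $\Delta$ ranges over directions in $\mathcal L$. Replace $\Psi$ by its second order expansion at $w_0$. The minimizers of both problems satisfy $\eta\|\Delta\|_2^2\le r^2$. So the increase equals

$$\frac{r^2}{2(1+\langle x,Qx\rangle)}+O(|r|^3\eta^{-3/2}),\tag{8}$$

where $Q$ is the inverse Hessian along $\mathcal L$, extended by zero. Note that $0\preceq Q\preceq\eta^{-1}I$.

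Condition on $\Psi$. Then $\mathbb Er^2$ and $\mathbb E\langle x,Qx\rangle$ are the same for both choices of $x$. Also $(\mathbb Er^4)^{1/2}\le v:=C(\|w_0\|_2^2+d)/N$. The gradient of $\langle x,Qx\rangle$ with respect to $z_i$ has norm at most $4\|x\|_2\|z_i\|_2/(\eta d)$. For the Gaussian choice, the gradient with respect to $G_i$ has norm at most $4\|x\|_2/(\eta d)$. In both cases (F3) gives $\operatorname{Var}\langle x,Qx\rangle\le C/(\eta^2d)$.

Replacing $\langle x,Qx\rangle$ by its mean in (8), we find that the two conditional expectations differ by at most

$$C\big(v\,\eta^{-1}d^{-1/2}+v^{3/2}\eta^{-3/2}\big).$$

Unconditionally, $v$ has $L^2$ norm at most $Cd/(\eta N)$. Summing over $i$ bounds the total error by $C(\sqrt d\,\eta^{-2}+d\sqrt{d/N}\,\eta^{-3})$. This is $O(\eta d)$ because $\eta^4=\sqrt{d/N}\ge d^{-1/2}$. ∎

## V. Analysis of Random Ellipsoid Fitting

### A. The upper bound

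In this subsection

$$m=\lfloor k/\log^2k\rfloor,\qquad d=k-m,\qquad N=n-m.$$

Thus $N/d^2\to\alpha$, and there are only $e^{o(k)}$ pairs $(T,\omega)$. We first estimate the chance that $T$ is not regular, which is the dominant term.

**Lemma 2 (Irregular sets):** Let $x_0=1/((1-3\delta)\tau_*)$. A fixed set $T$ of size $m$ fails to be regular with probability at most $e^{o(k)}(ex_0/k)^{k/2}$.

*Proof:* We may assume $\|V_T\|_F\le k^2$, which fails with probability at most $e^{-k^3}$. Suppose $\lambda_j\le x$, where $x\ge1$. Then there are orthonormal $u_1,\dots,u_j\in\mathbb R^m$ with $\|V_T^Tu_l\|_2\le\sqrt x$ for each $l$.

The orthonormal $j$-frames have a $k^{-3}$-net in Frobenius norm of size at most $k^{4jm}$. Some frame in the net satisfies the same inequalities with $\sqrt x(1+1/k)$ in place of $\sqrt x$. For a fixed frame, the vectors $V_T^Tu_l$ are independent standard Gaussians. By (F1),

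$$\mathbb P(\lambda_j\le x,\ \|V_T\|_F\le k^2)\le\beta(x)^j,\qquad\beta(x):=e\,k^{4m}(ex/k)^{k/2}.$$

Let $j_0=\lceil\log^2k\rceil$. Apply this bound to the three events

$$\lambda_1\le x_0,\qquad\lambda_2\le x_0\log^2k,\qquad\lambda_{j_0}\le k/10.$$

We have $k^{-k/2}\le\beta(x_0)\le k^{-k/5}$ and $\beta(k/10)\le e^{-k/2}$. So each of the three bounds is at most $\beta(x_0)=e^{o(k)}(ex_0/k)^{k/2}$.

If none of the events occurs, then, using $x_0^{-2}\ge c/k$,

$$\sum_j\lambda_j^{-2}\le\frac{1+j_0\log^{-4}k}{x_0^2}+\frac{100m}{k^2}=\frac{1+o(1)}{x_0^2},\qquad\sum_j\lambda_j^{-1}\le\frac{j_0}{x_0}+\frac{10m}k=o\Big(\frac1{\log k}\Big).$$

By (5), $T$ is regular. ∎

Now fix $T$ and $\omega$, and condition on a value of $V_T$ for which $T$ is regular. All estimates below are uniform in these choices. For $i\notin T$, let $z_i$ be the projection of $v_i$ onto $E\cong\mathbb R^d$, and put

$$\xi_i=v_i^TY_{T,\omega}v_i-\operatorname{tr}Y_{T,\omega},\qquad\theta=1-\operatorname{tr}Y_{T,\omega}=1-o(1).$$

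The $\xi_i$ are i.i.d., centered and independent of the $z_i$. They have variance at most $2(1-\delta)^2\tau_*^2$ and $L^4$ norm $O(\sqrt{d/N})$. If $S$ is supported on $E$ and $\operatorname{tr}S=\theta d$, then

$$v_i^T(Y_{T,\omega}+S/d)v_i-1=[\mathcal A(S)+\xi]_i.\tag{9}$$

**Lemma 3 (Absorbing the spike):** There is a constant $\mu>0$ such that, with probability $1-o(1)$, some $S$ satisfies

$$\operatorname{tr}S=\theta d,\qquad\mu I\preceq S\preceq\mu^{-1}I,\qquad\|\mathcal A(S)+\xi\|_2\le d^{1/2-2\gamma}.$$

*Proof:* If $\alpha>0$, take $t$ from (1). If $\alpha=0$, take any $t\in(2(1-\delta),2)$. Let

$$s(x)=\ell+(1-\ell)\,(\min\{x,2\}-t)_+/M_1(t).$$

Then $\mathbb Es(\sigma)=1$ and $\ell\le s\le L$ for a constant $L$. For a sufficiently small constant $\ell>0$,

$$\mathbb E[\sigma s(\sigma)]>\big(2\alpha\,\mathbb Es(\sigma)^2+2(1-\delta)^2\Phi\big)^{1/2}.\tag{10}$$

By continuity it is enough to check this at $\ell=0$. There the left side is at least $t$, which settles the case $\alpha=0$. For $\alpha>0$, (1) gives

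$$(\mathbb E\sigma s)^2-2\alpha\,\mathbb Es^2=2\alpha(2\alpha-M_2)/M_1^2=2\Phi.$$

Let $J=[\ell/2,2L]$, and let $K$ be the set of matrices with trace $\theta d$ and spectrum in $J$. If no $S\in K$ solves $\tilde{\mathcal A}(S)+\xi=0$, then strict separation gives

$$\min_{\|y\|_2=1}\ \max_{S\in K}\ \langle y,\tilde{\mathcal A}(S)+\xi\rangle<0.$$

Apply (F6) conditionally on $\xi$. For any $S\in K$, the auxiliary value is at least

$$d^{-1/2}\langle W,S\rangle-\big\|(\sqrt2/d)\|S\|_F\,h+\xi\big\|_2.$$

Choose $S=\theta d\,s(W)/\operatorname{tr}s(W)$. By (F4) and Chebyshev's inequality, the following hold for any fixed $\zeta>0$, except with probability $O(1/N)$:

- the matrix $S$ lies in $K$;
- the first term is at least $\sqrt d\,(\mathbb E\sigma s-\zeta)$;
- the squared norm is at most $d\,(2\alpha\,\mathbb Es^2+2(1-\delta)^2\Phi+\zeta)$.

For small $\zeta$ the auxiliary value is then positive, by (10). Hence the Gaussian system has a solution in $K$ with probability $1-O(1/N)$.

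Now use (7) with this $J$, with $\kappa=\ell/4$, $\mathcal L=\{\operatorname{tr}S=\theta d,\ b=0\}$ and $S^\circ=\theta I$. A solution in $K$ gives $\tilde F\le C\eta d$. By Cauchy–Schwarz and Lemma 1, the exceptional event contributes $O(d/\sqrt N)=O(\eta d)$ to $\mathbb E\tilde F$. Lemma 1 therefore gives $\mathbb EF\le C\eta d$, and so $F\le\sqrt\eta\,d$ with probability $1-o(1)$.

On this event the minimizer has residual norm at most $2\eta^{1/4}\sqrt d$. Clip its eigenvalues to the $\kappa$-neighborhood of $J$. By (6), this moves it by at most $\eta^{1/4}\sqrt d$ in Frobenius norm. Then restore the trace by adding $aI$, where $|a|\le\eta^{1/4}$. The result has spectrum in $[\ell/5,3L]$. By (F5), its residual norm is at most $C\eta^{1/4}\sqrt d\log d$. Since $\eta^{1/4}\le Cd^{-\epsilon/32}$, this is at most $d^{1/2-2\gamma}$. ∎

Call $y\in\mathbb R^N$ *flat* if $\|y\|_2\ge d^{1/2+\gamma}\|y\|_\infty$. In a flat direction, a small perturbation of $S$ outweighs the residual in Lemma 3.

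**Lemma 4 (Flat directions):** With probability $1-o(1)$, for every flat $y$ there is $H\in\mathcal S^d$ with $\operatorname{tr}H=0$, $\|H\|_{\rm sp}\le1$ and $\langle y,\mathcal A(H)\rangle\ge d^{1/2-\gamma}\|y\|_2$.

*Proof:* Let $q=\lfloor d/2\rfloor$, and let $z_i',z_i''\in\mathbb R^q$ be the first two blocks of coordinates of $z_i$. Put $B(y)=\sum_iy_iz_i'z_i''^T$. Let $H$ have the orthogonal polar factor of $B(y)$ and its transpose in the corresponding off-diagonal blocks, and zeros elsewhere. Then $\langle y,\mathcal A(H)\rangle=2\|B(y)\|_*/d$. So it suffices to show that $\|B(y)\|_*\ge d^{3/2-\gamma}$ for all flat unit vectors $y$.

Given the $z_i'$, the columns of $B(y)$ are independent Gaussians with covariance $\Sigma_y=\sum_iy_i^2z_i'z_i'^T$. We claim that, with probability $1-o(1)$, $\det\Sigma_y\ge e^{-3q}$ for all flat unit $y$.

Put $r=\lfloor d^{1+2\gamma}\rfloor$. The weights $y_i^2$ sum to one and are at most $1/r$, so they are a convex combination of uniform weights on sets of size $r$. By concavity of $\log\det$, we need only treat these uniform weights. For each of them the determinant is a product of $q$ independent variables $\chi^2_\nu/r$ with $3r/4\le\nu\le r$. Integrating (F1) gives

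$$\mathbb E(\chi_\nu^2/r)^{-r/4}\le3(4e/3)^{r/4}\le e^{r/2}.$$

By Markov's inequality and a union bound, the claim fails with probability at most $N^re^{-qr/4}=o(1)$.

Condition on $z_i'$ satisfying the claim. Then each $B(y)$ has density at most $C^{q^2}$ on $\mathbb R^{q\times q}$. The unit nuclear norm ball has Gaussian width at most $2\sqrt q$, so by Urysohn's inequality its volume is at most $(Cq^{-3/2})^{q^2}$. Hence

$$\mathbb P\big(\|B(y)\|_*\le2d^{3/2-\gamma}\big)\le(Cd^{-\gamma})^{q^2}.$$

The flat unit vectors have a $(d^{-\gamma}/\log d)$-net of size at most $(3d^\gamma\log d)^N$. Since $N/q^2\to4\alpha<1$, with probability $1-o(1)$ every point of the net has $\|B(y)\|_*>2d^{3/2-\gamma}$.

Finally, $B(y)$ is a block of $d\mathcal A^*(y)$. So (F5) gives $\|B(y)\|_*\le d^{3/2}(\log d)\|y\|_2$ for all $y$, which extends the bound from the net to all flat unit vectors. ∎

These two lemmas hold only with probability $1-o(1)$. The slack $\delta m$ in (4) allows us to amplify this probability greatly.

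**Proposition 3:** Conditionally on $V_T$ with $T$ regular, with probability at least $1-e^{-k\log^2k/2}$, for every $y\in[-1,1]^{T^c}$ some $Y\succeq0$ satisfies (4).

*Proof:* Consider the configurations $(v_i)_{i\notin T}$ that satisfy the conclusions of Lemmas 3 and 4 and also

$$\|z_i\|_2\le2\sqrt k,\qquad\|Y_{T,\omega}v_i\|_2\le\tau_*\log k\qquad(i\notin T).$$

By those lemmas and Gaussian concentration, they form a set of measure $1-o(1)$. Put $R=\sqrt k\log k$. By (F3), with the stated probability this set contains a configuration $(\bar v_i)$ with $\sum_{i\notin T}\|v_i-\bar v_i\|_2^2\le R^2$.

Given $y$, take $S$ from Lemma 3 for the configuration $(\bar v_i)$. If $y$ is flat, take $H$ from Lemma 4 for the same configuration. Otherwise let $H=0$. Define

$$Y=Y_{T,\omega}+(S+\mu H)/d\succeq0.$$

This matrix satisfies the equalities in (4). Also $\|Y\|_{\rm sp}\le C\tau_*$ and $\|Y\bar v_i\|_2\le C\tau_*\log k$. Expanding the quadratic forms gives

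$$\Big|\sum_{i\notin T}y_i(v_i^TYv_i-\bar v_i^TY\bar v_i)\Big|\le C\tau_*(\log k)R\|y\|_2+C\tau_*R^2\le d^{1/2-2\gamma}\|y\|_2+d^{1-\gamma}.$$

Combining this with (9) for $(\bar v_i)$,

$$\sum_{i\notin T}y_i(v_i^TYv_i-1)\ge\big(\mu d^{1/2-\gamma}\mathbf 1_{\{y\text{ flat}\}}-2d^{1/2-2\gamma}\big)\|y\|_2-d^{1-\gamma}.$$

If $y$ is flat, the bracket is positive. Otherwise $\|y\|_2\le d^{1/2+\gamma}$. In both cases the right side is at least $-3d^{1-\gamma}>-\delta m$. ∎

Proposition 2, Lemma 2, Proposition 3 and a union bound over $(T,\omega)$ now give

$$p(n,k)\le e^{o(k)}\left(\frac e{(1-3\delta)k\tau_*}\right)^{k/2}.\tag{11}$$

### B. The lower bound

We next show that a spike larger than $\tau_*$ cannot reliably be absorbed. In this subsection $N=n-1$.

**Proposition 4:** Let $(1+\delta)\tau_*\le\tau\le2(1+\delta)\tau_*$. With probability at least $c>0$, uniformly in $\tau$, the points $v_1,\dots,v_N$ have no fit with $Y_{11}=\tau$.

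*Proof:* Averaging the constraints and using (F2) shows that, simultaneously for all fits,

$$|\operatorname{tr}Y-1|=O_P(\sqrt{k/N}).\tag{12}$$

*1) The case $\alpha>0$.* We first bound $\|Y\|_F$. Put $X_i(Y)=v_i^TYv_i-\operatorname{tr}Y$. Symmetrization and contraction [16], followed by (F2), give

$$\mathbb E\sup_{Y\succeq0,\ \operatorname{tr}Y\le2}\ \sum_i\big(\mathbb E|X_i(Y)|-|X_i(Y)|\big)\le C\,\mathbb E\Big\|\sum_i(v_iv_i^T-I)\Big\|_{\rm sp}\le C\sqrt{Nk}.$$

For fixed $Y$ we have $\mathbb E|X_i(Y)|\ge c\|Y\|_F$, while a fit has $|X_i(Y)|=|1-\operatorname{tr}Y|$. Together with (12), this shows that all fits satisfy $\|Y\|_F=O_P(\sqrt{k/N})$.

Take $t$ from (1). Use (7) with $d=k$, $z_i=v_i$, $\xi=0$, $J=[0,\infty)$, $\kappa=\delta t/10$ and

$$\mathcal L=\{(S,b):\ S_{11}=k\tau,\ \operatorname{tr}S=k(1+b/\sqrt N)\}.$$

For $S^\circ$ take the diagonal matrix of trace $k$ with first entry $k\tau$ and all other entries equal. This is admissible because $k\tau=O(\sqrt k)$.

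A fit with $Y_{11}=\tau$ gives a point of $\mathcal L$ with $S=kY$, zero residual and $\operatorname{tr}\varphi(S)=0$. So if such a fit exists, the preceding bounds give $F=O_P(\eta k)$, where $\eta\to0$. It is therefore enough to prove that $F\ge ck$ with probability bounded below. By Lemma 1 and the Paley–Zygmund inequality, this follows from

$$\mathbb P(\tilde F\ge\kappa^2k)\to1.\tag{13}$$

Let $\mathcal D\subset\mathcal L$ be the compact set on which the last two terms of (7) sum to at most $\kappa^2k$. To prove (13), we show that with probability $1-o(1)$ the Gaussian residual has norm at least $2\kappa\sqrt k$ throughout $\mathcal D$.

On $\mathcal D$ we have $b^2/N=O(\eta^7)$, so $\operatorname{tr}S=(1+o(1))k$. By (6), the negative part of $S$ has Frobenius norm at most $2\kappa\sqrt k$. Define $\rho\ge0$ by $\|S\|_F^2=k^2\tau^2+k\rho^2$, and decompose

$$W=tI+(W-tI)_+-(W-tI)_-.$$

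By (F4), with probability $1-o(1)$,

$$\|(W-tI)_+\|_{\rm sp}\le3,\qquad\|(W-tI)_+\|_F^2=(M_2+o(1))k,\qquad\|(W-tI)_-\|_F\le3\sqrt k.$$

The entry $S_{11}$ contributes at most $3k\tau=o(k)$ to $\langle(W-tI)_+,S\rangle$. Applying Cauchy–Schwarz to the other entries, we get, uniformly on $\mathcal D$,

$$\langle W,S\rangle/k\le t+\sqrt{M_2}\,\rho+6\kappa+o(1)(1+\rho).$$

Write the residual norm as a maximum over unit vectors and apply (F6). In the auxiliary problem, restrict these vectors to $\mathbf 1^\perp$. If $h^\perp$ is the projection of $h$ onto $\mathbf 1^\perp$, the auxiliary value is at least the minimum over $\mathcal D$ of

$$\frac{\sqrt2}k\|h^\perp\|_2\|S\|_F-\frac{\langle W,S\rangle}{\sqrt k}\ \ge\ \sqrt k\,\big(f(\rho)-6\kappa-o(1)(1+\rho)\big),$$

where

$$f(\rho)=\sqrt{2(1+\delta)^2\Phi+2\alpha\rho^2}-t-\sqrt{M_2}\,\rho.$$

By (1), $t^2/\Phi+M_2/\alpha=2$. Cauchy–Schwarz then bounds the first square root below by $(1+\delta)t+\sqrt{M_2}\rho$. Hence $f\ge\delta t=10\kappa$. Also $f$ grows linearly in $\rho$, because $2\alpha>M_2$. So the auxiliary value is at least $3\kappa\sqrt k$ with probability $1-o(1)$, which proves (13).

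*2) The case $\alpha=0$.* Here we give a dual certificate. Write $v_i=(a_i,z_i)\in\mathbb R\times\mathbb R^{k-1}$, and let $Z$ have rows $z_i^T$. Put

$$y_i=\frac1N\sum_ja_j^2-a_i^2,\qquad D=\operatorname{diag}(y).$$

Then $\sum_iy_i=0$ and $\sum_iy_ia_i^2=-\|y\|_2^2$. With probability $1-o(1)$ we have $\|y\|_2^2=(2+o(1))N$ and $\|y\|_\infty\le\log^2k$. We claim that, conditionally on such $y$, with probability $1-o(1)$,

$$\lambda_{\max}(Z^TDZ)\le(2+\delta)\sqrt k\,\|y\|_2.\tag{14}$$

Let $\Omega$ consist of those $x\in\mathbb R^N$ with $\|x\|_2\le3\sqrt N$ and $x^TDx\ge(2+\delta)\sqrt k\|y\|_2$. Since $\|Z\|_{\rm sp}\le3\sqrt N$ with probability $1-o(1)$, it suffices to show that $\min\|Zu-x\|_2\ge1$, where $u$ ranges over unit vectors and $x$ over $\Omega$. The auxiliary value in (F6) for this minimum is $\operatorname{dist}(g,\Omega)-\|h\|_2$, with $g\in\mathbb R^N$ and $h\in\mathbb R^{k-1}$.

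In probability, $g^TDg=O_P(\|y\|_2)$, $\|Dg\|_2=(1+o(1))\|y\|_2$ and $\|h\|_2=(1+o(1))\sqrt k$. Moreover $k\log^2k=o(\sqrt{kN})$. So every $w$ with $\|w\|_2\le\|h\|_2+1$ satisfies

$$(g+w)^TD(g+w)\le g^TDg+2\|Dg\|_2\|w\|_2+\|y\|_\infty\|w\|_2^2\le(2+o(1))\sqrt k\,\|y\|_2.$$

Thus the auxiliary value exceeds $1$ with probability $1-o(1)$, and (14) follows.

Now let $Y=\begin{pmatrix}\tau&w^T\\w&Y'\end{pmatrix}$ be a fit. Weighting the constraints by $y_i$ and summing gives

$$\tau\|y\|_2^2=2\Big\langle w,\sum_iy_ia_iz_i\Big\rangle+\langle Z^TDZ,Y'\rangle.$$

Since $Y\succeq0$, we have $\|w\|_2^2\le\tau\operatorname{tr}Y'$, which tends to zero by (12). Also $\|\sum_iy_ia_iz_i\|_2=O_P(\sqrt{Nk})$. Using (12) and (14), we conclude that with probability $1-o(1)$ any such fit forces

$$\tau\le(1+\delta/2+o(1))\sqrt{2k/N}.$$

Because $\Phi(0)=2$, this contradicts $\tau\ge(1+\delta)\tau_*$. ∎

### C. Proofs of the main results

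*Proof of Theorems 1 and 2:* Put $x=1/((1+\delta)\tau_*)=o(k)$, and condition on a value of $v_n$ with $x/2\le\|v_n\|_2^2\le x$. By rotational invariance we may take $v_n$ along the first axis. Any fit then has $Y_{11}=\|v_n\|_2^{-2}$. Proposition 4 and (F1) give

$$p(n,k)\ge e^{o(k)}\left(\frac e{(1+\delta)k\tau_*}\right)^{k/2}.$$

Since $\delta$ is arbitrary, this and (11) prove (3). ∎

*Proof of Corollary 1:* Almost surely, $k+1$ Gaussian points satisfy a linear relation $\sum_iu_iv_i=0$ that is unique up to scale. The line spanned by $u$ is uniformly distributed, so we may take $u$ to be standard Gaussian.

If $|u_1|>\sum_{i>1}|u_i|$, the triangle inequality for the seminorm $\sqrt{v^TYv}$ rules out a fit. As $p(n,k)$ is nondecreasing in $n$, for every $n>k$ we get

$$p(n,k)\ge\mathbb P(|u_1|>\sqrt k)\,\mathbb P(|u_2|\le k^{-1/2})^k\ge e^{-Ck}k^{-k/2}.$$

Fix $0<\epsilon'<\epsilon$. For $n\ge k^{1+\epsilon'}$ the corollary follows from Theorem 2. For $k<n<k^{1+\epsilon'}$, monotonicity, Theorem 2 and the last display give

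$$\frac12-\frac{\epsilon'}4-o(1)\le\frac{-\log p(n,k)}{k\log k}\le\frac12+o(1).$$

The quantity $\log(k^3/n)/(4\log k)$ lies in the same interval. Letting $\epsilon'\to0$ completes the proof. ∎

## VI. Conclusion

We have determined the failure probability of MTFA and of Gaussian ellipsoid fitting, up to a factor $e^{o(k)}$, for $k^{1+\epsilon}\le n\le(1/4-\epsilon)k^2$. At this precision it equals the probability that one point has squared length below $\sqrt{n/(\Phi k)}$.

Two regimes are not covered by (2). When $n$ is proportional to $k$, Corollary 1 gives only the leading term of the exponent. When $n/k^2\to1/4$, the function $\Phi$ tends to zero, and we do not know how close to the threshold a single short point continues to determine the rate.
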